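\documentclass[journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\iter}[1]{^{(#1)}}
\newcommand{\nrm}[1]{\lVert#1\rVert_\infty}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}

\begin{document}

\title{Near-Optimal Digit Stability for Convergent Stationary Iterative Methods Using Redundant Number Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
An iterative solver that generates its most-significant digits first can skip any digit known never to change again.
Li, McInerney, Davis, and Constantinides gave a formula for the number of such stable digits when the iteration matrix satisfies $\nrm{\G}<1$.
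We show that this formula can fail unless the choice of digits is controlled, and replace it with guarantees that require only spectral radius $\rho(\G)<1$.
Throughout, approximants are exact and lie within the range of a symmetric redundant signed-digit system.
Our main result is a digit selector that is told nothing about the linear system and adds only a constant to the online delay.
If $\nrm{\G^H}\le 1/2$ and the digit set is maximally redundant, it has at least as many stable digits after $k+17H$ iterations as any encoding has after $k$, even an encoding chosen with knowledge of the future.
For $H\ge2$, no selector that sees only the approximants can guarantee a lag below $H$.
The result extends to the other symmetric redundant digit sets, with a different constant, and to nonlinear contractions.
When $\G$ is known, a simpler rule attains at least the count of Li et al.\ in their setting.
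With exact rounding, that rule is within one digit of the best count inferable from $\G$ and a bound on the difference of two approximants, once this bound is small.
\end{abstract}}

\maketitle

\section{Introduction \& Motivation}

As an iterative solver for $\boldsymbol{A}\x=\boldsymbol{b}$ converges, one would like to stop recomputing the most-significant digits (MSDs) of its approximants.
Signed-digit arithmetic makes this possible because trailing digits can move a number in either direction.
It also gives a number many expansions, and whether the MSDs settle depends on which are written down.

Table~\ref{tab:toy} illustrates this for the iteration
\begin{equation*}
x\iter{k+1}=\tfrac14x\iter{k}+\tfrac{49}{128},\qquad x\iter{0}=\tfrac7{16},
\end{equation*}
in radix 2 with digits $\{\bar1,0,1\}$, where $\bar1=-1$.
In the first encoding, two successive approximants share four MSDs.
Even so, the leading digit must change in the next step, since no number beginning $0.0$ exceeds $1/2$.
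The second encoding represents the same values and can keep its first three digits forever.

\begin{table}[h]
\caption{Two Encodings of the Same Approximants}
\label{tab:toy}
\centering
\begin{tabular}{ccll}
\toprule
$k$ & $x\iter{k}$ & First encoding & Second encoding\\
\midrule
0 & $7/16$ & $0.0111$ & $0.100\bar1$\\
1 & $63/128$ & $0.0111111$ & $0.100000\bar1$\\
2 & $259/512$ & $0.100000011$ & $0.100000011$\\
\bottomrule
\end{tabular}
\end{table}

The closest earlier work is that of Li et al.~\cite{Li21}, which builds on the \textsc{architect} solver~\cite{Architect}.
They consider maximally redundant radix-$r$ digits and an iteration matrix with $q=\nrm{\G}<1$.
Their Theorem~1 asserts that, if approximants $\hat k-1$ and $\hat k$ share $D$ MSDs, then
\begin{equation}
D+\floor{\log_r\frac{1-q}{2q^{k-\hat k+1}}}-1
\label{eq:li}
\end{equation}
MSDs of each approximant $k\ge\hat k$ are stable.
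The statement places no condition on the encoding, and the first encoding in Table~\ref{tab:toy} contradicts it.
Moreover, \eqref{eq:li} grows at a rate set by $\nrm{\G}$, which can be far slower than the convergence of the method.

McInerney~\cite{McI22} subsequently studied the existence of stable encodings for Fej\'er monotone sequences and for contractions in the infinity-norm.
He left open how to construct these encodings and how many stable digits to expect.
Ercegovac's E-method~\cite{Erc77} does construct stable digits, one per iteration, but needs $\nrm{\G}\le1/(2r)$ in the setting of~\cite{Li21}.

In this article, we treat the encoding as something to be designed, and we measure it against the best encoding of the same approximants.
For exact approximants within the representable range, our contributions are as follows.
\begin{itemize}
\item
A single digit selector that works for every stationary method with $\rho(\G)<1$ and every symmetric redundant digit set (Theorem~\ref{thm:main}).
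It trails the best encoding by $O(H)$ iterations whenever $\nrm{\G^H}\le1/2$, with a constant depending only on the digit set.
Stable digits therefore accrue at an asymptotic rate of at least $\log_r(1/\rho(\G))$.
\item
A proof that this selector adds a constant to the online delay, at most four digits under maximal redundancy (Proposition~\ref{prop:delay}).
\item
An elementwise count for known $\G$ (Theorem~\ref{thm:known}).
When digits are generated by sufficiently accurate rounding, it is never below \eqref{eq:li} (Corollary~\ref{cor:li}).
\item
Worst-case lower bounds for both theorems (Section~\ref{sec:opt}).
\end{itemize}

\section{Background}

\subsection{Redundant Number Representation}

We use Avizienis's signed digits~\cite{Avi61}: the radix is $r\ge2$ and the digit set is $\{-\gamma,\dots,\gamma\}$, with $r/2\le\gamma\le r-1$.
The case $\gamma=r-1$ is called maximally redundant.

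Several properties of these systems are well known.
Digits can be selected by rounding an estimate~\cite{EL04,Fer17}.
A suitably chosen expansion leaves room for nearby numbers to share its prefixes~\cite[Prop.~13]{PZ11}.
The digits of a limit can be computed when a modulus of convergence is supplied~\cite{WK21}.
Without a modulus, one must allow digits to be revised, as in the model studied by Ziegler~\cite{Zie06}.
Our concern is how early the last revision can be made to happen.

\subsection{Online Arithmetic Essentials}

An online datapath~\cite{EL04} with delay $\delta$ determines its output to within $r^{-n}$ from the first $n+\delta$ digits of its input.
When the datapath is iterated, older approximants must therefore be known to more digits than newer ones~\cite{Architect}.
Our selector makes use of this surplus precision.

\subsection{Stationary Iterative Methods}

A nonsingular matrix $\boldsymbol{M}$ defines the method
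\begin{equation}
\x\iter{k+1}=\G\x\iter{k}+\boldsymbol{M}^{-1}\boldsymbol{b},\qquad \G=\I-\boldsymbol{M}^{-1}\boldsymbol{A},
\label{eq:iter}
\end{equation}
in $\mathbb{R}^N$.
It converges to a unique solution $\x^*$ from every starting point exactly when $\rho(\G)<1$.
We will use Gelfand's formula, $\nrm{\G^k}^{1/k}\to\rho(\G)$~\cite{HJ13}.

\section{Preliminaries \& Notation}

Put
\begin{equation*}
\kappa=\frac{\gamma}{r-1},\qquad \lambda=\kappa-\frac12\in\left(0,\frac12\right].
\end{equation*}
Maximal redundancy gives $\kappa=1$ and $\lambda=1/2$.
An \emph{expansion} of $y$ is an infinite digit string with $y=\sum_{i\ge1}p_ir^{-i}$.
Its level-$i$ \emph{prefix} is $P=p_1\cdots p_i$, whose value $[P]$ is an integer multiple of $r^{-i}$.
We assume throughout that approximants are exact and that their elements lie in $[-\kappa,\kappa]$.
An \emph{encoding} assigns an expansion to each element of each approximant.

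A \emph{block} is a set of elements whose digits are selected together.
It is the whole vector unless we say otherwise.
Restricting approximants to the block, define the window and tail diameters
\begin{align*}
W(k,l)&=\max_{k\le u,u'\le l}\nrm{\x\iter{u}-\x\iter{u'}},\\
\Delta\iter{k}&=\sup_{u,u'\ge k}\nrm{\x\iter{u}-\x\iter{u'}}.
\end{align*}
The sequence $\Delta\iter{k}$ is nonincreasing.
The triangle inequality through $\x\iter{l}$ gives
\begin{equation}
\Delta\iter{k}\le W(k,l)+\Delta\iter{l}\qquad(k\le l).
\label{eq:window}
\end{equation}
The $j$th unit vector is $\e_j$.

\section{Digit Stability Inference}

Our argument has four steps.
\begin{enumerate}
\item
\textbf{Lemmas~\ref{lem:rep} and~\ref{lem:best}}: We give a test for whether digits may be kept, and bound what any encoding can achieve.
\item
\textbf{Lemma~\ref{lem:half}}: We summarize convergence by one integer, the halving time.
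\item
\textbf{Lemmas~\ref{lem:young} and~\ref{lem:old}}: We show that our selector finds no fault with a prefix that was chosen late enough or has survived long enough.
\item
\textbf{Theorems~\ref{thm:main} and~\ref{thm:known}}: We deduce counts of stable digits, first without and then with knowledge of $\G$.
\end{enumerate}

Our notion of stability is that of~\cite{Li21}.

\begin{definition}[Digit stability]
In a given encoding, the first $n$ digits of $x_j\iter{k}$ are \emph{stable} if they are also the first $n$ digits of $x_j\iter{l}$ for all $l>k$.
Let $S(k)$ be the supremum of the $n$ for which this holds for every $j$ in the block.
Let $S^*(k)$ be the supremum of $S(k)$ over all encodings of the same approximants.
\end{definition}

We first record that \eqref{eq:li} can be wrong by arbitrarily many digits.

\begin{proposition}[Uncontrolled encodings]
\label{prop:counter}
Let $r=2$ and $D\ge2$.
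There are a scalar iteration with $q=1/4$ and expansions of $x\iter{0}$ and $x\iter{1}$ sharing $D$ MSDs such that $S(1)=0$, however later approximants are encoded.
For $k=\hat k=1$, formula \eqref{eq:li} gives $D-1$.
\end{proposition}

\begin{proof}
Let $u=2^{-D-3}$, $x\iter{0}=\frac12-8u$, and $x\iter{k+1}=\frac14x\iter{k}+\frac38+u$.
Then $x\iter{1}=\frac12-u$.
The ordinary binary expansions of $x\iter{0}$ and $x\iter{1}$ both begin with one zero and $D-1$ ones.
Since $x\iter{2}=\frac12+\frac34u>\frac12$, no expansion of $x\iter{2}$ begins with zero.
\end{proof}

The gap in~\cite{Li21} lies in its Lemma~3, which treats a change of one MSD as a change of the represented value.
Later digits can cancel such a change.
What matters is where the value sits relative to its prefix, which we now measure.

\begin{definition}[Offset and rounding]
Let $P=p_1\cdots p_i$ and $t=r^i(y-[P])$.
The \emph{offset} $\omega(P,y)$ is zero if $p_i=\gamma$ and $t>0$, or if $p_i=-\gamma$ and $t<0$.
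Otherwise it is $|t|$.
For a block, we take the largest offset over its elements.

Given the level-$(i-1)$ prefix $P'$, \emph{$\zeta$-rounding} chooses as $p_i$ a digit nearest to an estimate of $r^i(y-[P'])$ whose error is at most $\zeta$.
\end{definition}

For a fixed level-$i$ prefix, the offset is a 1-Lipschitz function of $t$, so
\begin{equation}
|\omega(P,y)-\omega(P,y')|\le r^i|y-y'|.
\label{eq:lip}
\end{equation}
The same holds for blocks, in the infinity-norm.

\begin{lemma}[Representation]
\label{lem:rep}
\leavevmode
\begin{enumerate}
\item[(a)] If an expansion of $y$ has level-$i$ prefix $P$, then $|y-[P]|\le\kappa r^{-i}$.
\item[(b)] A digit chosen by $\zeta$-rounding gives a prefix with offset at most $\frac12+\zeta$.
\item[(c)] If $|y|\le\kappa$ and every prefix $P$ of an infinite digit string has $\omega(P,y)\le\kappa$, then the string is an expansion of $y$.
\end{enumerate}
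\end{lemma}

\begin{proof}
Part (a) follows from $\sum_{u>i}\gamma r^{-u}=\kappa r^{-i}$.

For (b), if $p_i<\gamma$ then the estimate is at most $p_i+\frac12$, so $t\le\frac12+\zeta$.
Symmetrically, $p_i>-\gamma$ implies $t\ge-\frac12-\zeta$.

For (c), set $t_0=y$ and $t_i=rt_{i-1}-p_i$.
We show by induction that $|t_i|\le\kappa$.
This is immediate if $|t_i|$ equals the offset.
Otherwise, up to symmetry, $p_i=\gamma$ and $0<t_i\le r\kappa-\gamma=\kappa$.
Hence the prefix values converge to $y$.
\end{proof}

By (b) and (c), every number in $[-\kappa,\kappa]$ has an expansion.
The numbers with an expansion beginning with a level-$i$ prefix $P$ thus form the closed interval $[P]\pm\kappa r^{-i}$.
In particular, stable digits of a convergent sequence always begin an expansion of its limit.

\begin{lemma}[Best possible stability]
\label{lem:best}
If $S^*(k)\ge n$, then $\Delta\iter{k}\le2\kappa r^{-n}$.
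Conversely, if $\Delta\iter{k}\le2\lambda r^{-n}$, then $S^*(k)\ge n$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:rep}(a).
For the second, fix $j$ and take the midpoint of the smallest closed interval containing all $x_j\iter{l}$ with $l\ge k$.
Generate $n$ digits of this midpoint by $0$-rounding.
By \eqref{eq:lip}, each resulting prefix has offset at most $\frac12+\lambda=\kappa$ with respect to every such $x_j\iter{l}$.
Complete each expansion by $0$-rounding and apply Lemma~\ref{lem:rep}(c).
\end{proof}

The best encoding is therefore governed by the tail diameter.
We need only one fact about how this diameter shrinks.

\begin{definition}[Halving time]
An integer $H\ge1$ is a \emph{halving time} for a block if $\Delta\iter{k+H}\le\frac12\Delta\iter{k}$ for all $k\ge0$.
\end{definition}

\begin{lemma}[Existence of halving times]
\label{lem:half}
\leavevmode
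\begin{enumerate}
\item[(a)] For \eqref{eq:iter}, any $H$ with $\nrm{\G^H}\le\frac12$ is a halving time for the whole vector. Such an $H$ exists if $\rho(\G)<1$.
\item[(b)] If $\rho(\G)<1$, some $H$ depending only on the characteristic polynomial of $\G$ is a halving time for every single-element block.
\item[(c)] Let $\x\iter{k+1}=f(\x\iter{k})$, where $f$ is a contraction in some norm on a set containing the approximants. Then the whole vector has a halving time depending only on that norm and the contraction constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from
\begin{equation}
\x\iter{l+H}-\x\iter{l'+H}=\G^H(\x\iter{l}-\x\iter{l'}).
\label{eq:shift}
\end{equation}

For (b), let $\sum_{u<N}c_uz^u$ be the remainder of $z^H$ modulo the characteristic polynomial.
The vector $(c_u)$ is a column of the $H$th power of the companion matrix, whose spectral radius is $\rho(\G)$.
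We can therefore choose $H$ with $\sum_u|c_u|\le\frac12$.
By Cayley--Hamilton and \eqref{eq:shift},
\begin{equation*}
x_j\iter{l+H}-x_j\iter{l'+H}=\sum_{u<N}c_u\bigl(x_j\iter{l+u}-x_j\iter{l'+u}\bigr).
\end{equation*}
Now take suprema over $l,l'\ge k$.

For (c), let $\theta<1$ be the contraction constant.
By equivalence of norms, $H$ iterations multiply infinity-norm distances between approximants by at most $C\theta^H$, with $C$ depending only on the norm.
\end{proof}

We turn to the choice of digits.
Rounding each approximant afresh is inadequate: for $x\iter{k}=\frac14+\frac18(-\frac12)^k$ in radix 2, $0$-rounding alternates the first digit forever.
Keeping a digit until its offset crosses a fixed threshold has a different defect, since a limit just beyond the threshold forces an arbitrarily late change.

Our selector combines two standard devices, hysteresis and checking at doubling times, with a test that charges a prefix for recent motion as well as for its offset.
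As the motion dies away, the charge falls by at least as much as the offset can grow.

\begin{definition}[Auditing selector]
\label{def:sel}
Fix $\eta=\lambda/8$, so that $\kappa=\frac12+8\eta$.
All digits of $\x\iter{0}$ are generated by $\eta$-rounding, and all its prefixes are \emph{born} in iteration $0$.

In iteration $k\ge1$, the levels $i=1,2,\dots$ are visited in order.
Let $P$ be the block's level-$i$ prefix in approximant $k-1$, born in iteration $k_0$.
Its \emph{age} is $k-k_0$.
It undergoes the following tests.
\begin{itemize}
\item
\emph{Guard.}
Estimate $\omega(P,\x\iter{k})$ to within $\eta$.
The test fails if the estimate exceeds $\kappa-\eta$.
\item
\emph{Audit $a$}, held only if the age is $3a$ with $a\in\{2,4,8,\dots\}$.
Estimate
\begin{equation*}
V_a=\omega(P,\x\iter{k_0+a})+2r^iW(k_0+a,k_0+2a)
\end{equation*}
to within $\eta/a$.
The test fails if the estimate exceeds $\kappa-2\eta-3\eta/a$.
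\end{itemize}
If no test fails, digit $i$ is copied from approximant $k-1$.
At the first level where a test fails, testing stops.
That digit and all later ones are generated by $\eta$-rounding, in every element of the block, and the prefixes at these levels are born in iteration $k$.
\end{definition}

The selector uses none of $\G$, $\boldsymbol{b}$, or $H$.
A copied prefix has passed its guard and so has offset at most $\kappa$.
A newborn prefix has offset at most $\frac12+\eta$.
By Lemma~\ref{lem:rep}(c), \emph{every approximant is represented exactly}.

A prefix can be displaced by a failure at a more significant level.
The next two lemmas concern only its own tests.

\begin{lemma}[Late prefixes]
\label{lem:young}
A level-$i$ prefix born in an iteration $k_0$ with $\Delta\iter{k_0}\le\eta r^{-i}$ never fails a test.
\end{lemma}

\begin{proof}
By \eqref{eq:lip}, its offset with respect to any $\x\iter{l}$ with $l\ge k_0$ is at most $\frac12+2\eta=\kappa-6\eta$.
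Every guard therefore passes.
Also $V_a\le\kappa-4\eta$, so for $a\ge2$ the estimate of $V_a$ is at most
\begin{equation*}
\kappa-4\eta+\eta/a\le\kappa-2\eta-3\eta/a. \qedhere
\end{equation*}
\end{proof}

\begin{lemma}[Old prefixes]
\label{lem:old}
Let $H$ be a halving time.
A prefix that passes audit $a$ for some $a\ge2H$ never fails a later test.
\end{lemma}

\begin{proof}
Let the prefix $P$ have level $i$ and birth $k_0$.
Abbreviate $\Delta=\Delta\iter{k_0+a}$, $W=W(k_0+a,k_0+2a)$, and $\omega=\omega(P,\x\iter{k_0+a})$.
Since $a\ge2H$, we have $\Delta\iter{k_0+2a}\le\Delta/4$.
Then \eqref{eq:window} gives $\Delta\le\frac43W$.

For every $l\ge k_0+a$, \eqref{eq:lip} yields
\begin{equation}
\omega(P,\x\iter{l})\le\omega+r^i\Delta\le V_a.
\label{eq:future}
\end{equation}
For $a'\ge2a$, the window of audit $a'$ starts no earlier than $k_0+2a$, so its diameter is at most $\Delta/4$.
Hence
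\begin{equation}
V_{a'}\le\omega+r^i\Delta+\tfrac12r^i\Delta\le\omega+2r^iW=V_a.
\label{eq:mono}
\end{equation}

Passing audit $a$ implies $V_a\le\kappa-2\eta-2\eta/a$.
By \eqref{eq:future}, every later guard passes.
By \eqref{eq:mono} and $2/a\ge4/a'$, the estimate in audit $a'$ is at most
\begin{equation*}
\kappa-2\eta-4\eta/a'+\eta/a'=\kappa-2\eta-3\eta/a'.
\end{equation*}
Every later audit thus passes too.
\end{proof}

Together, these lemmas confine all failures at a given level to a short period, which gives our main result.

\begin{theorem}[Near-optimal digit stability]
\label{thm:main}
Apply the auditing selector to a block with halving time $H$.
Put $\nu=\lceil\log_2(16\kappa/\lambda)\rceil$ and $L=(12+\nu)H$, so that $L=17H$ under maximal redundancy.
Then the following hold.
\begin{enumerate}
\item[(i)] If $\Delta\iter{k}\le\eta r^{-n}$, then $S(k+12H)\ge n$.
\item[(ii)] For every $k\ge0$,
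\begin{equation*}
S(k+L)\ge S^*(k).
\end{equation*}
\item[(iii)] If approximants $\hat k-H,\dots,\hat k$ share $D$ MSDs in some encoding, then for every integer $u\ge0$,
\begin{equation*}
S(\hat k+L+uH)\ge D+\floor{u\log_r2}.
\end{equation*}
\item[(iv)] Any prefix retained at age $12H$ is stable.
\end{enumerate}
In particular, these statements apply to every iteration \eqref{eq:iter} with $\rho(\G)<1$, for which
\begin{equation*}
\liminf_{k\to\infty}\frac{S(k)}{k}\ge\log_r\frac1{\rho(\G)}.
\end{equation*}
\end{theorem}

\begin{proof}
Let $\bar a$ be the least power of two with $\bar a\ge2H$.
Then $2\le\bar a<4H$.
By Lemma~\ref{lem:old}, a prefix can fail a test only at an age of at most $3\bar a<12H$.

A prefix is no older than any of its own shorter prefixes.
If it is retained at age $12H$, neither it nor any of them can fail again.
This proves (iv).

For (i), suppose that a prefix of level $i\le n$ fails in iteration $l$.
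Since $\Delta\iter{k}\le\eta r^{-i}$, Lemma~\ref{lem:young} shows that it was born before iteration $k$.
Hence $l<k+12H$.
From iteration $k+12H$ onwards, the first $n$ digits are therefore always copied.

For (ii), let $n\le S^*(k)$ be a nonnegative integer.
Lemma~\ref{lem:best} gives $\Delta\iter{k}\le2\kappa r^{-n}$.
Since $2^{-\nu}\cdot2\kappa\le\eta$, we have $\Delta\iter{k+\nu H}\le\eta r^{-n}$, and (i) applies.

For (iii), Lemma~\ref{lem:rep}(a) gives $W(\hat k-H,\hat k)\le2\kappa r^{-D}$.
By \eqref{eq:window},
\begin{equation*}
2\Delta\iter{\hat k}\le\Delta\iter{\hat k-H}\le2\kappa r^{-D}+\Delta\iter{\hat k},
\end{equation*}
so $\Delta\iter{\hat k}\le2\kappa r^{-D}$.
It follows that $\Delta\iter{\hat k+(\nu+u)H}\le2^{-u}\eta r^{-D}$, and (i) applies again.

Finally, if $\rho(\G)<1$, Lemma~\ref{lem:half} supplies $H$.
From \eqref{eq:shift} we obtain $\Delta\iter{k}\le2\kappa\nrm{\G^k}$.
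The rate follows from (i) and Gelfand's formula.
\end{proof}

Part (ii) holds for each individual run.
If the initial error happens to avoid the slow eigenvectors of $\G$, the selector benefits without being told.
By Lemma~\ref{lem:half}(b), running a separate selector on each element makes each element track its own optimum, with a possibly larger $H$.
By Lemma~\ref{lem:half}(c), parts (i)--(iv) also cover nonlinear contractions.
For these, the theorem supplies both the construction and the count left open in~\cite{McI22}.

When $\G$ is known, audits can be replaced by a direct bound on future motion.
This extends the residue bound of~\cite[Lemma~2]{Li21} to single elements and to approximants $m$ steps apart.
For $m\ge1$ and $t\ge0$, define
\begin{equation*}
\tau_j(m,t)=\sup_{l\ge t}\bigl\lVert\e_j^{\mathsf T}(\G^t-\G^l)\G^m(\I-\G^m)^{-1}\bigr\rVert_1,
\end{equation*}
where $\lVert\cdot\rVert_1$ is the sum of the absolute entries of the row.

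\begin{theorem}[Inference from a known matrix]
\label{thm:known}
Let $\rho(\G)<1$, $0\le\zeta<\lambda$, $\varepsilon>0$, and $1\le m\le\hat k$.
Suppose that $\nrm{\x\iter{\hat k}-\x\iter{\hat k-m}}\le\varepsilon$.
For $k\ge\hat k$, put
\begin{equation*}
\psi_j\iter{k}=\max\left\{0,\ \max_{0\le t\le k-\hat k}\floor{\log_r\frac{\lambda-\zeta}{\varepsilon\,\tau_j(m,t)}}\right\},
\end{equation*}
where a zero denominator gives $\infty$.
Generate $\x\iter{\hat k}$ by $\zeta$-rounding.
For $k>\hat k$, copy the first $\psi_j\iter{k-1}$ digits of element $j$ and generate the rest by $\zeta$-rounding.
Then each approximant $k\ge\hat k$ is represented exactly, and the first $\psi_j\iter{k}$ digits of $x_j\iter{k}$ are stable.
The same holds with any upper bounds in place of the $\tau_j$.
\end{theorem}

\begin{proof}
Let $\boldsymbol{d}=\x\iter{\hat k}-\x\iter{\hat k-m}=(\G^m-\I)(\x\iter{\hat k-m}-\x^*)$.
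For $l\ge t\ge0$, it follows that
\begin{equation}
\x\iter{\hat k+l}-\x\iter{\hat k+t}=(\G^t-\G^l)\G^m(\I-\G^m)^{-1}\boldsymbol{d}.
\label{eq:motion}
\end{equation}

Fix $j$ and a level $i\ge1$.
Let $k_i$ be the first $k\ge\hat k$ with $\psi_j\iter{k}\ge i$, or $\infty$ if there is none.
For $\hat k\le k\le k_i$, digit $i$ is rounded, so the level-$i$ offset is at most $\frac12+\zeta$.

For $k>k_i$, the level-$i$ prefix is that of approximant $k_i$.
By minimality of $k_i$, the term that reaches $i$ in $\psi_j\iter{k_i}$ has $t=k_i-\hat k$.
Hence \eqref{eq:motion} gives
\begin{equation*}
|x_j\iter{k}-x_j\iter{k_i}|\le\varepsilon\,\tau_j(m,k_i-\hat k)\le(\lambda-\zeta)r^{-i}.
\end{equation*}
By \eqref{eq:lip}, the offset is at most $\frac12+\lambda=\kappa$.

Lemma~\ref{lem:rep}(c) now shows that the representation is exact.
Stability holds because $\psi_j\iter{k}$ is nondecreasing in $k$.
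\end{proof}

\begin{corollary}[Inference from shared digits]
\label{cor:li}
Let $\gamma=r-1$, $\rho(\G)<1$, and $\zeta\le1/10$.
Suppose that $\x\iter{\hat k-m}$ and $\x\iter{\hat k}$ were generated by $\zeta$-rounding and share $D\ge1$ MSDs.
Then Theorem~\ref{thm:known} applies with $\varepsilon=(\frac32+\zeta)r^{-D}$, and
\begin{equation}
\psi_j\iter{k}\ge D+\floor{\log_r\frac{1}{4\tau_j(m,k-\hat k)}}.
\label{eq:shared}
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] If $m=1$ and $\nrm{\G}<1$, then $\psi_j\iter{k}$ is at least \eqref{eq:li}.
\item[(b)] If $\nrm{\G}\le1$ and $\nrm{\G^m}\le\frac12$, then $\psi_j\iter{\hat k}\ge D-3$.
\end{enumerate}
\end{corollary}

\begin{proof}
In each element, both values lie within $r^{-D}$ of the value of their common prefix.
Its last digit cannot equal both $\gamma$ and $-\gamma$.
On one side, Lemma~\ref{lem:rep}(b) therefore improves this bound to $(\frac12+\zeta)r^{-D}$.
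This justifies $\varepsilon$, and \eqref{eq:shared} follows from $(\frac12-\zeta)/(\frac32+\zeta)\ge\frac14$.

For (a), we have $(\G^t-\G^l)\G(\I-\G)^{-1}=\sum_{u=t+1}^l\G^u$, so $\tau_j(1,t)\le q^{t+1}/(1-q)$.
Now use $\floor{\log_r(z/2)}\ge\floor{\log_rz}-1$ for $z>0$.

For (b), $\nrm{\I-\G^l}\le2$ and $\nrm{\G^m(\I-\G^m)^{-1}}\le1$.
Hence $\tau_j(m,0)\le2$, and $\floor{\log_r\frac18}\ge-3$.
\end{proof}

Part (a) shows that the count of Li et al.\ becomes valid once digits are chosen by rounding.
Part (b) shows that comparing more distant approximants limits the immediate loss to three digits, whereas the loss in \eqref{eq:li} is unbounded as $q\to1$.

\section{Online Implementation}

The audits require ever more accurate estimates, which might seem to demand an ever longer online delay.
This is why audit $a$ is held $a$ iterations after its window closes.

\begin{proposition}[Constant delay]
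\label{prop:delay}
Suppose that a datapath with online delay $\delta\ge0$ computes $\x\iter{k}$ from the stored digits of $\x\iter{k-1}$.
Put $\delta_s=\lceil\log_r(8/\lambda)\rceil$, which is at most $4$ under maximal redundancy.
The auditing selector can produce digit $i$ of $\x\iter{k}$ from its record of births at levels up to $i$ and the first $i+u(\delta+\delta_s)$ stored digits of $\x\iter{k-u}$, for $1\le u\le k$.
\end{proposition}

\begin{proof}
From $i+\delta+\delta_s$ digits of $\x\iter{k-1}$, the datapath determines $\x\iter{k}$ to within $r^{-i-\delta_s}\le\eta r^{-i}$.
This suffices for $\eta$-rounding and, by \eqref{eq:lip}, for the guard.

Audit $a$ involves only approximants $\x\iter{k-u}$ with $u\ge a$.
At least $i+a\delta_s$ digits of each are available, determining it to within $\eta^ar^{-i}$.
The offset in $V_a$ is then known to within $\eta^a$, and the term $2r^iW$ to within $4\eta^a$.
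Since $\eta\le1/16$ and $a\ge2$, we have $5\eta^a\le\eta/a$.
\end{proof}

These are the digits that any iterated datapath of delay $\delta+\delta_s$ must already have produced.

To \emph{skip} digits, a solver needs to know that they are stable.
Any known halving time $H$ provides this knowledge: by Theorem~\ref{thm:main}(iv), prefixes retained at age $12H$ need no further tests.
The proof of the theorem shows that no prefix of level at most $S^*(k)$ is born after iteration $k+L$.
All these levels are therefore certified by iteration $k+L+12H$.

\section{Evaluation}

Our evaluation is theoretical.
The selector stores birth indices and rereads earlier approximants, and we make no claim about its area or clock frequency.

\subsection{Comparison with Existing Methods}

Table~\ref{tab:cmp} summarizes the available guarantees.
Two examples show the effect of replacing $\nrm{\G}$ by $\rho(\G)$.

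\begin{table*}
\caption{Guarantees of Digit Stability}
\label{tab:cmp}
\centering
\begin{tabular}{llll}
\toprule
Approach & Condition & Encoding & Guarantee\\
\midrule
E-method~\cite{Erc77} & Jacobi, $\nrm{\G}\le1/(2r)$ & Constructed & One digit per iteration\\
Li et al.~\cite{Li21} & $\nrm{\G}<1$ & Unspecified & Count \eqref{eq:li}, false for some encodings\\
McInerney~\cite{McI22} & Infinity-norm contraction & Existence only & Eventual stability\\
Theorem~\ref{thm:main} & $\rho(\G)<1$, or contraction in any norm & Constructed & $S(k+L)\ge S^*(k)$ with $L=O(H)$\\
Theorem~\ref{thm:known} & $\rho(\G)<1$, $\G$ known & Constructed & $\psi_j\iter{k}$ digits in element $j$\\
\bottomrule
\end{tabular}
\end{table*}

For an integer $h\ge1$, consider the Jacobi matrix
\begin{equation*}
\G=\begin{pmatrix}0&1-2^{-h}\\2^{-h}&0\end{pmatrix},\qquad \G^2=2^{-h}(1-2^{-h})\I.
\end{equation*}
In radix 2, the count \eqref{eq:li} obtained from one observation grows asymptotically by at most $2^{1-h}$ digits per iteration.
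Theorem~\ref{thm:main} gives more than $h/2$, and its lag is $34$ iterations for every $h$.

For Jacobi applied to the one-dimensional Poisson matrix of order $N\ge3$, we have $\nrm{\G}=1$, so \eqref{eq:li} does not apply.
Theorem~\ref{thm:main} gives a rate of at least $-\log_r\cos(\pi/(N+1))$.

\subsection{Optimality}
\label{sec:opt}

Call a selector \emph{black-box} if its digits for $\x\iter{k}$ are determined by $\x\iter{0},\dots,\x\iter{k}$ together with $\boldsymbol{b}$, $\nrm{\G}$, and $H$.
The auditing selector is black-box whenever its estimates are functions of the approximants seen so far.
Within this class, its worst-case lag is optimal up to a factor depending only on the digit set.

\begin{proposition}[Necessity of the lag]
\label{prop:lag}
For all $H\ge2$ and $n\ge2$, there are two Jacobi iterations with $\nrm{\G}=2^{-1/H}$, and hence halving time $H$, such that every black-box selector has
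\begin{equation*}
S(H-1)<n\le S^*(0)
\end{equation*}
on at least one of them.
\end{proposition}

\begin{proof}
Let $N=H$, $q=2^{-1/H}$, and $v=2\lambda r^{-n}$.
Define $\G_\pm$ by $\G_\pm\e_u=q\e_{u+1}$ for $1\le u\le H-2$, together with $\G_\pm\e_{H-1}=\pm q\e_H$ and $\G_\pm\e_H=\boldsymbol{0}$.
These are the Jacobi matrices of $\I-\G_\pm$.
Take $\x\iter{0}=\frac12r^{-n}\e_H$ and $\boldsymbol{b}=\x\iter{0}+v\e_1$.

For $1\le u\le H-1$, step $u$ adds $vq^{u-1}\e_u$ under either sign.
Step $H$ adds $\pm vq^{H-1}\e_H$, after which the iteration is constant.
All elements have magnitude at most $3/8$ and so are in range.
Also $\Delta\iter{0}=v$, so $S^*(0)\ge n$ by Lemma~\ref{lem:best}.

The selector gives $x_H\iter{H-1}=\frac12r^{-n}$ the same level-$n$ prefix $P$ in both runs.
Its distance from $[P]$ is at least $\frac12r^{-n}$.
For one sign, step $H$ increases this distance by $vq^{H-1}>\lambda r^{-n}$.
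The distance then exceeds $\kappa r^{-n}$, so $P$ cannot be kept.
\end{proof}

The count in Theorem~\ref{thm:known} with $\zeta=0$ is nearly the best possible for each individual matrix.

\begin{proposition}[Sharpness to one digit]
\label{prop:sharp}
Fix $\G$ with $\rho(\G)<1$, and fix $j,m,t$ with $\tau=\tau_j(m,t)>0$.
For every sufficiently small $\varepsilon>0$, there are $\boldsymbol{b}$ and $\x\iter{0}$ with $\nrm{\x\iter{m}-\x\iter{0}}\le\varepsilon$ such that no encoding has more than
\begin{equation*}
\floor{\log_r\frac{\lambda}{\varepsilon\tau}}+1
\end{equation*}
stable digits in $x_j\iter{m+t}$.
\end{proposition}

\begin{proof}
Let $n=\floor{\log_r(\lambda/(\varepsilon\tau))}+2$, so that $\varepsilon\tau>\lambda r^{1-n}\ge2\lambda r^{-n}$.
By the definition of $\tau$, there are $l\ge t$ and $\boldsymbol{d}\in\{\pm\varepsilon\}^N$ for which element $j$ of the right-hand side of \eqref{eq:motion} exceeds $2\lambda r^{-n}$.

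Take $\hat k=m$ and $\x\iter{0}=\x^*-(\I-\G^m)^{-1}\boldsymbol{d}$, so that $\x\iter{m}-\x\iter{0}=\boldsymbol{d}$.
Changing $\x^*$, with $\boldsymbol{b}=\boldsymbol{A}\x^*$, translates all approximants equally.
Choose $\x^*$ to be the multiple of $\e_j$ that puts the midpoint of $x_j\iter{m+t}$ and $x_j\iter{m+l}$ at $\frac12r^{-n}$.
The powers of $\G$ are bounded and $r^{-n}=O(\varepsilon)$.
For small $\varepsilon$, all approximants are therefore in range and $n\ge1$.

Every multiple of $r^{-n}$ is at least $\frac12r^{-n}$ from this midpoint, and hence more than $(\frac12+\lambda)r^{-n}=\kappa r^{-n}$ from one of the two values.
By Lemma~\ref{lem:rep}(a), they cannot share $n$ digits.
\end{proof}

\section{Conclusion \& Future Work}

Convergence alone does not make the digits of an encoding stable, but a suitable choice of digits does.
For exact, in-range approximants of any stationary method with $\rho(\G)<1$, one selector with constant online delay follows the best encoding to within a fixed multiple of the halving time.
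In the worst case, no black-box selector can improve on this by more than a constant factor.
When $\G$ is known, rounding and freezing digits recovers the count of Li et al.\ in their setting and extends it to all such methods.

Under maximal redundancy, the optimal worst-case lag for $H\ge2$ lies between $H$ and $17H$, and its exact value remains open.
Other natural questions are the hardware cost of the audits and the treatment of approximants that are themselves subject to rounding error.

\end{document}
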